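# An Inexact DC Algorithm with Terminating Inner Loop and Polynomial Smoothed Complexity for Convex Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inner loop of a difference-of-convex (DC) algorithm can be made finite by means of $\epsilon$-subdifferentials, but this does not bound the number of subproblems. We give a smoothed analysis of that number when the objective $f=g-h$ is convex. The feasible set is a compact convex subset of $\mathbb R^n$ of diameter $D$, the subgradients of $h$ on it are bounded by $L$, and $f$ is perturbed by a Gaussian linear term with covariance $\sigma^2I$. No smoothness, strong convexity or Kurdyka–Łojasiewicz property is assumed.

We study an inexact DC algorithm whose inner loop terminates for every convergent inner solver. With inner tolerance $\epsilon/4$, it finds an $\epsilon$-minimizer of the perturbed problem after $O((1+n^{3/2}L/\sigma)J^2)$ subproblems in expectation, where $J=\lceil\log_2(4LD/\epsilon)\rceil$. With probability $0.99$, $J^2$ can be replaced by $J\log J$. For differentiable $h$, the same bounds hold for the exact DC algorithm, and hence for Bregman proximal gradient methods with finite differentiable kernels. The factor $n^{3/2}L/\sigma$ is optimal, up to logarithms, for the worst runs of the inexact algorithm. The main tool is a sharp quantitative continuity theorem for the $\epsilon$-subdifferential on randomly tilted sublevel sets, which does not require convexity of $f$.

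**Keywords:** DC programming, smoothed analysis, $\epsilon$-subdifferential, finite termination, Bregman proximal method

## 1. Introduction

We consider the program

$$
(\mathrm{DCP})\qquad \underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x):=g(x)-h(x),
$$

with $g$ and $h$ convex. The DC algorithm (DCA) [2] selects $u_k\in\partial h(x_k)$ and takes as $x_{k+1}$ a minimizer of $g-\langle u_k,\cdot\rangle$. Its proximal linearized variant (PLDCA) adds $\|\cdot-x_k\|^2/(2\lambda)$ to this subproblem. In both methods the subproblem is usually passed to an inner iterative algorithm, which has to be stopped.

Zhang and Yamada [1] showed that stopping tests based on the exact subdifferential, such as that of [3], may never be met. Their method, tPLDCA, uses the $\epsilon$-subdifferential instead, and a continuity property of this set makes every inner loop finite. Their analysis is qualitative and leaves open how many inner loops are needed.

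This question is not settled even when $f$ is convex. That case covers convexity-preserving nonconvex regularization [4, 5]. It also covers Bregman proximal methods, of which DCA is a reformulation [6]. The known answers are of three kinds.

- **Worst-case bounds are sublinear.** For convex $f$ and differentiable $h$ the rate is $O(1/k)$ [7–9]. With general kernels, no Bregman first-order method improves on it [10]. See [11, 12] for sharp sublinear bounds on nonconvex DC programs.
- **Linear rates need a growth condition**, such as relative strong convexity [9] or a Łojasiewicz inequality [11, 13]. The rate depends on the constants in that condition.
- **Generic results are qualitative.** For almost every linear perturbation, the minimizer of a convex or semialgebraic function has quadratic growth [14, 15]. No constant is given, and Euclidean growth does not control DCA uniformly when the curvature of $h$ is unbounded.

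We follow smoothed analysis [16]. An adversary chooses $g$ and $h$, and the objective is then replaced by $f-\langle v,\cdot\rangle$ with $v\sim\mathcal N(0,\sigma^2I)$. Throughout, the feasible set is compact and $L$ bounds the subgradients of $h$ on it. Our contributions are the following.

**(a)** We show that, for any prescribed tolerances, tPLDCA has no smoothed bound in terms of $n,L,\sigma$, the diameter and the accuracy. This holds even for convex $f$ and differentiable $h$. We use a different test, which selects the next slope together with the next iterate. Its inner loop is still finite for every convergent solver (Theorem 4.1).

**(b)** We make the continuity of the $\epsilon$-subdifferential quantitative. With probability at least $1-1000\,n^{3/2}L/(\sigma K)$, the $\epsilon/2$-subgradients of $h$ of norm at most $L$ at all $\epsilon/K$-minimizers are $\epsilon$-subgradients, relative to the feasible set, at the minimizer (Theorem 5.3). Convexity of $f$ is not needed, and the failure probability is optimal up to an absolute constant.

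**(c)** For convex $f$, we bound the number of subproblems by $1+n^{3/2}L/\sigma$ times a polylogarithmic factor (Theorem 6.1). Nothing about $g$ or the curvature of $h$ enters the bound. It applies to exact DCA when $h$ is differentiable (Corollary 6.2). To our knowledge, it is the first polynomial smoothed bound for DCA or Bregman proximal methods without a curvature assumption.

**(d)** For the worst runs of the inexact algorithm, we prove an expected lower bound of order $n^{3/2}(L/\sigma)\log(1/\epsilon)$ as $\epsilon\to0$ (Theorem 6.4). The upper bound in expectation exceeds it by one logarithmic factor.

Several ingredients are borrowed. The test is a variant of Kiwiel's inexact proximal step for nonsmooth Bregman kernels [17], and Proposition 4.2 is the usual three-point inequality [7, 17]. The termination argument is that of [1, Prop. 4.1]. Lemma 5.1 adapts the contact-set argument of Alexandrov, Bakelman and Pucci (see, e.g., [18]), and plays the role of the winner gap in [19]. The smoothing in Lemma 5.2 is the log-Laplace transform behind the entropic barrier [20]. Section 7 combines accuracy certificates [21] with gradient sampling [22]. What is new is their combination in Theorem 5.3 and the resulting complexity bounds.

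Section 2 fixes the setting, and Section 3 gives examples on existing methods. Section 4 presents the algorithm. Section 5 proves the continuity theorem, and Section 6 the complexity bounds. Section 7 treats implementation, and Section 8 concludes.

## 2. Preliminaries

### 2.1 Notation

We write $B_L$ for the closed Euclidean ball of radius $L$ about the origin, $\iota_C$ for the indicator function of $C$, and $N_C$ for its normal cone. For convex $\phi$ and $\epsilon\ge0$,

$$
\partial_\epsilon\phi(x):=\{s\mid \phi(y)\ge\phi(x)+\langle s,y-x\rangle-\epsilon\ \text{ for all }y\}.
$$

For differentiable $H$, let $D_H(x,y):=H(x)-H(y)-\langle\nabla H(y),x-y\rangle$.

We use two classical facts.

**Proposition 2.1** (Alexandrov's theorem [23, Thms. 13.2 and 13.51]). *Let $\psi:\mathbb R^n\to\mathbb R$ be convex. There is a measurable set $E$ with null complement on which $\psi$ is differentiable and $\nabla\psi$ is differentiable relative to $E$. The derivative $\nabla^2\psi$ is symmetric and positive semidefinite.*

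**Proposition 2.2** (Area formula [24, 3.1.8 and 3.2.5]). *Let $E\subset\mathbb R^n$ have null complement. Let $\Theta:E\to\mathbb R^n$ be injective and differentiable relative to $E$ at every point of $E$. Then $\Theta(E)$ is Lebesgue measurable, and every continuous $\gamma\ge0$ satisfies*

$$
\int_{\Theta(E)}\gamma(v)\,dv=\int_E\gamma(\Theta(w))\,|\det\Theta'(w)|\,dw .
$$

### 2.2 Problem Setup

**Assumption 1.** $g=g_0+\iota_C$, where $C$ is compact and convex with diameter $D>0$, and $g_0,h:\mathbb R^n\to\mathbb R$ are convex.

**Assumption 2.** $L>0$ satisfies $\partial h(x)\subset B_L$ for every $x\in C$.

**Assumption 3.** $f=g-h$ is convex.

**Assumption 4.** For each $\xi\in\mathbb R^n$, an inner algorithm generates a sequence $(z_i)$ in $C$ that converges to a minimizer of $g-\langle\xi,\cdot\rangle$.

Some finite $L$ always exists under Assumption 1, so Assumption 2 only names a constant. Assumption 4 is needed only for termination of the inner loop.

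For $v\in\mathbb R^n$, set

$$
f_v:=f-\langle v,\cdot\rangle,\qquad \Delta_v(x):=f_v(x)-\min f_v .
$$

All probabilities refer to $v\sim\mathcal N(0,\sigma^2I)$, except in Section 7. A nonzero mean can be absorbed in $g_0$.

Let $h_C^*(u):=\max_{y\in C}\{\langle u,y\rangle-h(y)\}$, a finite convex function. For $x\in C$, define

$$
G(x,u):=h(x)+h_C^*(u)-\langle u,x\rangle,\qquad
\partial^L_\epsilon h(x):=\{u\in B_L\mid G(x,u)\le\epsilon\}.
$$

Thus $\partial_\epsilon^Lh(x)=\partial_\epsilon(h+\iota_C)(x)\cap B_L$.

**Lemma 2.3.** *Let Assumptions 1 and 2 hold, and let $x,y\in C$.*

1. *$G(x,\cdot)$ is convex and nonnegative. It vanishes on $\partial h(x)$ and is at most $2LD$ on $B_L$.*
2. *$\langle u-w,x-y\rangle=G(y,u)-G(y,w)-G(x,u)+G(x,w)$ for all $u,w$.*
3. *Under Assumption 3, $\partial g(x)=\partial f(x)+\partial h(x)$.*

*Proof.* We have $G(x,u)=\max_{y\in C}\{h(x)-h(y)+\langle u,y-x\rangle\}$, which gives the first item. The second follows by expansion. The third is the sum rule for $g=f+h$, valid because $h$ is finite. ∎

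## 3. Complexity Issue of Prior Arts

Without a perturbation, no bound polylogarithmic in $1/\epsilon$ is possible.

**Example 3.1.** Let $C=[0,1]$, $f(x)=2\epsilon x+\iota_C(x)$, $h(x)=x^2/2$ and $v=0$. DCA gives $x_{k+1}=\max\{x_k-2\epsilon,0\}$. Starting from $x_0=1$, it needs at least $1/(4\epsilon)$ steps to reach an $\epsilon$-minimizer.

A perturbation alone is not enough either.

**Example 3.2.** Let $C=[-1,1]$, $f(x)=x+\iota_C(x)$ and $h(x)=2\sqrt{x^2+\tau^2}$, so that $L=2$. For $|v|\le1/2$ we have $\Delta_v(0)\ge1/2$, whereas

$$
g(y)-vy\ \ge\ (1-v)y+2|y|\ \ge\ 0=g(0)-2\tau\qquad(y\in C).
$$

Hence $v\in\partial_{2\tau}g(0)$.

Start tPLDCA [1, Algorithm 2] at the origin, with $u_k=0\in\partial h(0)$. It accepts $x_{k+1}=x_k$ whenever $u_k+v\in\partial_{\zeta_k}g(x_k)$, where $\zeta_k>0$ is its tolerance. It therefore stays at the origin as long as $\zeta_k\ge2\tau$. For any prescribed tolerances, a small $\tau>0$ makes this period arbitrarily long. For $\tau=0$, exact DCA with $u_k=0$ stays at the origin forever.

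The difficulty is that $h$ is linearized afresh at each step. Near a sharp bend of $h$, progress shows in the slope while the iterate hardly moves, and a new linearization can discard that progress.

## 4. The Inexact DCA with Terminating Inner Loop

Assumptions 1–3 are in force in this section.

> **Algorithm 1.** Choose tolerances $\zeta_k\ge0$, a point $x_0\in C$ and a slope $u_0\in B_L$, for instance $u_0\in\partial h(x_0)$. For $k=0,1,\dots$:
>
> **Step 1.** Apply the inner algorithm to
> $$(\mathrm{SP})\qquad\text{minimize}\quad g(z)-\langle u_k+v,z\rangle$$
> until, for an inner iterate $z$, some $w$ satisfies
> $$w\in\partial^L_{\zeta_k}h(z)\qquad\text{and}\qquad u_k+v-w\in\partial_{\zeta_k}f(z).\tag{1}$$
>
> **Step 2.** Set $x_{k+1}:=z$ and $u_{k+1}:=w$.

A *run* is any sequence $(x_k,u_k)$ in $C\times B_L$ such that $(z,w)=(x_{k+1},u_{k+1})$ satisfies (1) for each $k$. Our upper bounds apply to all runs, however the pairs are found.

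Adding the two inequalities behind (1) gives $u_k+v\in\partial_{2\zeta_k}g(z)$. So $z$ solves (SP) approximately, and $w$ is an approximate subgradient of $h$ at $z$. The extra requirement concerns which subgradient is taken.

If $h$ is differentiable, exact DCA is a run with $\zeta_k=0$, by Lemma 2.3(3). In Example 3.2 with $\tau=\zeta_k=0$, each step spent at the origin lowers the slope by $1-v\ge1/2$, so the run soon leaves it.

### 4.1 Finite Termination of the Inner Loop

**Theorem 4.1.** *If Assumption 4 holds and $\zeta_k>0$, then (1) has a solution $w$ at $z=z_i$ for all sufficiently large $i$.*

*Proof.* Let $z_i\to\bar z$. Lemma 2.3(3) gives $u_k+v=\bar s+\bar w$ with $\bar s\in\partial f(\bar z)$ and $\bar w\in\partial h(\bar z)\subset B_L$. The subgradient inequality at $\bar z$ shows that $\bar s\in\partial_{e_i}f(z_i)$, where

$$
e_i=f(z_i)-f(\bar z)-\langle\bar s,z_i-\bar z\rangle .
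$$

Since $f$ and $h$ are continuous on $C$, we have $e_i\to0$ and $G(z_i,\bar w)\to G(\bar z,\bar w)=0$. Hence $w=\bar w$ eventually satisfies (1). ∎

The pair $(\bar z,\bar w)$ itself satisfies (1) with $\zeta_k=0$. In particular, every finite run can be continued.

### 4.2 A Three-Point Inequality

**Proposition 4.2.** *Every run satisfies, for all $y\in C$,*

$$
f_v(x_{k+1})-f_v(y)\le G(y,u_k)-G(y,u_{k+1})+2\zeta_k.\tag{2}
$$

*Proof.* The second condition in (1) gives

$$
f_v(x_{k+1})-f_v(y)\le\langle u_k-u_{k+1},x_{k+1}-y\rangle+\zeta_k .
$$

Apply Lemma 2.3(2), using $G(x_{k+1},u_k)\ge0$ and $G(x_{k+1},u_{k+1})\le\zeta_k$. ∎

Summing (2) with $y$ a minimizer gives, for every $v$, the familiar estimate

$$
\min_{1\le k\le N}\Delta_v(x_k)\le\frac{2LD+2\sum_{k<N}\zeta_k}{N}.
$$

To do better, we must show that $G(\bar x,u_k)$ is small at the minimizer $\bar x$ whenever $\Delta_v(x_k)$ is small.

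## 5. Continuity of the $\epsilon$-Subdifferential on Tilted Sublevel Sets

This section uses only Assumptions 1 and 2.

It would not suffice to show that $f_v$ grows faster than a multiple of $h$. A sharp bend of $h$ may lie just inside the boundary of $C$, where it changes the values of $h$ very little but changes its slopes a great deal. We therefore compare $f_v$ with a smoothing of $h$ that detects such bends from a distance.

### 5.1 Growth Relative to a Given Convex Function

**Lemma 5.1.** *Let $H:\mathbb R^n\to\mathbb R$ be strictly convex and $C^2$, with $\|\nabla H\|\le\Lambda$ on $C$, and let $c>0$. There is a measurable set $\Omega$ with*

$$
\mathbb P(v\in\Omega)\ge1-\frac{2\sqrt n\,c\Lambda}{\sigma}
$$

*such that, for $v\in\Omega$, the function $f_v$ has a unique minimizer $\bar x$ and*

$$
\Delta_v(x)\ge c\,D_H(x,\bar x)\qquad(x\in C).\tag{3}
$$

*Proof.* Define the finite convex function

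$$
\psi(w):=\max_{x\in C}\{\langle w,x\rangle-f(x)+cH(x)\},
$$

and let $E$ be as in Proposition 2.1. Every maximizer is a subgradient of $\psi$ at $w$. Hence, for $w\in E$, the maximizer is $\bar x=\nabla\psi(w)\in C$. Put

$$
\Theta(w):=w+c\nabla H(\nabla\psi(w)).
$$

With $v=\Theta(w)$, the maximality of $\bar x$ rearranges to

$$
f_v(x)-f_v(\bar x)\ge cD_H(x,\bar x)\qquad(x\in C).
$$

Since $H$ is strictly convex, $\bar x$ is the unique minimizer of $f_v$, and (3) holds. It also follows that $v$ determines $\bar x$, and thus determines $w=v-c\nabla H(\bar x)$. So $\Theta$ is injective. Let $\Omega:=\Theta(E)$.

The derivative of $\Theta$ is $I+c\,\nabla^2H(\bar x)\nabla^2\psi(w)$. A product of two symmetric positive semidefinite matrices has nonnegative eigenvalues. Therefore $\det\Theta'(w)\ge1$.

Let $\gamma$ be the Gaussian density and let $a:=c\Lambda/\sigma$. Since $\|\Theta(w)-w\|\le a\sigma$,

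$$
\gamma(\Theta(w))\ge\gamma(w)\exp\Big(-\frac{a\|w\|}{\sigma}-\frac{a^2}{2}\Big)
\ge\gamma(w)\Big(1-\frac{a\|w\|}{\sigma}-\frac{a^2}{2}\Big).
$$

Proposition 2.2 and $\mathbb E\|v\|\le\sigma\sqrt n$ give $\mathbb P(v\in\Omega)\ge1-a\sqrt n-a^2/2$. This proves the claim for $a\le1$. For $a>1$ the stated bound is trivial. ∎

### 5.2 A Smoothing That Controls the $\epsilon$-Subdifferential

Fix $\epsilon>0$, put $T:=\epsilon/n$, and define

$$
H_\epsilon(x):=T\ln\int_{B_L}\exp\Big(\frac{\langle u,x\rangle-h_C^*(u)}{T}\Big)\,du .
$$

Let $\nu_x$ be the probability measure on $B_L$ whose density is proportional to the integrand. The function $H_\epsilon$ is smooth. Its gradient at $x$ is the mean of $\nu_x$, and its Hessian is the covariance of $\nu_x$ divided by $T$. Hence $H_\epsilon$ is strictly convex and $\|\nabla H_\epsilon\|\le L$.

**Lemma 5.2.** *If $x,\bar x\in C$ and $D_{H_\epsilon}(x,\bar x)\le\epsilon/(500n)$, then $\partial^L_{\epsilon/2}h(x)\subset\partial^L_\epsilon h(\bar x)$.*

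*Proof.* Write $d:=x-\bar x$, $Q:=\partial_\epsilon^Lh(\bar x)$ and $\hat u:=\nabla H_\epsilon(\bar x)$. The density of $\nu:=\nu_{\bar x}$ is proportional to $e^{-G(\bar x,u)/T}$.

**(I) The set $Q$ is thin in the direction $d$.** Let $\ell(u):=\langle u-\hat u,d\rangle/T$. Then

$$
\int\ell\,d\nu=0,\qquad \int e^{\ell}\,d\nu=\exp\big(D_{H_\epsilon}(x,\bar x)/T\big)\le e^{1/500}.
$$

The function $\varphi(t):=e^t-1-t$ is convex and nonnegative, and

$$
\int\varphi(\ell)\,d\nu\le e^{1/500}-1<0.00201.\tag{4}
$$

Fix $p\in Q$ and put $s:=1/(2n)$. The map $u\mapsto(1-s)u+sp$ sends $B_L$ into itself and has Jacobian $(1-s)^n\ge1/2$. By convexity and nonnegativity of $G(\bar x,\cdot)$,

$$
G\big(\bar x,(1-s)u+sp\big)\le G(\bar x,u)+s\epsilon=G(\bar x,u)+T/2 .
$$

So the map lowers the density of $\nu$ by a factor of at most $\sqrt e$. Restrict the integral in (4) to the image of the map, change variables, and apply Jensen's inequality:

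$$
\int\varphi(\ell)\,d\nu\ \ge\ \frac1{2\sqrt e}\int\varphi\big((1-s)\ell(u)+s\ell(p)\big)\,d\nu(u)\ \ge\ \frac{\varphi(s\ell(p))}{2\sqrt e}.
$$

Thus $\varphi(s\ell(p))<0.007$. Since $\varphi(t)>0.007$ for $|t|\ge1/8$, we get $|\ell(p)|\le n/4$, that is, $|\langle p-\hat u,d\rangle|\le\epsilon/4$. Consequently,

$$
\langle p-p',d\rangle\le\epsilon/2\qquad(p,p'\in Q).\tag{5}
$$

**(II) The inclusion.** Take $u\in\partial^L_{\epsilon/2}h(x)$ and $\bar u\in\partial h(\bar x)\subset Q$, and set $\Gamma:=G(\bar x,u)$. Since $h(x)\ge h(\bar x)+\langle\bar u,d\rangle$,

$$
\Gamma=G(x,u)+h(\bar x)-h(x)+\langle u,d\rangle\le\epsilon/2+\langle u-\bar u,d\rangle .
$$

Suppose that $\Gamma>\epsilon$. By convexity, $p:=\bar u+(\epsilon/\Gamma)(u-\bar u)$ belongs to $Q$. Then (5) yields $\langle u-\bar u,d\rangle\le\Gamma/2$. Hence $\Gamma\le\epsilon/2+\Gamma/2$, a contradiction. ∎

### 5.3 The Continuity Theorem

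From now on, put

$$
A:=\frac{1000\,n^{3/2}L}{\sigma}.
$$

**Theorem 5.3.** *Let Assumptions 1 and 2 hold, and let $\epsilon,K>0$. There is a measurable set $\Omega(\epsilon,K)$ of probability at least $1-A/K$ with the following property. For $v\in\Omega(\epsilon,K)$, the function $f_v$ has a unique minimizer $\bar x$, and every $x\in C$ satisfies*

$$
\Delta_v(x)\le\frac\epsilon K\quad\Longrightarrow\quad\partial^L_{\epsilon/2}h(x)\subset\partial_\epsilon^Lh(\bar x).\tag{6}
$$

*Proof.* Apply Lemma 5.1 with $H=H_\epsilon$, $\Lambda=L$ and $c=500n/K$. If $\Delta_v(x)\le\epsilon/K$, then (3) gives $D_{H_\epsilon}(x,\bar x)\le\epsilon/(500n)$. Lemma 5.2 completes the proof. ∎

Proposition 4.1 of [1] transports one subgradient from $\bar x$ to points in an unspecified neighbourhood. Theorem 5.3 transports all the bounded approximate subgradients from an explicit sublevel set back to $\bar x$. Remark 6.5 shows that its failure probability is sharp.

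## 6. Smoothed Complexity

For a run, let $N_\epsilon:=\inf\{k\ge1\mid\Delta_v(x_k)\le\epsilon\}$. In particular, the best of the first $N_\epsilon$ iterates is an $\epsilon$-minimizer of $f_v$.

### 6.1 Upper Bounds

**Theorem 6.1** (Polynomial smoothed complexity). *Let Assumptions 1–3 hold. Let $0<\epsilon\le LD$ and $J:=\lceil\log_2(4LD/\epsilon)\rceil$. There is a measurable function $\bar N(v)$ such that every run of Algorithm 1 with all $\zeta_k\le\epsilon/4$ satisfies $N_\epsilon\le\bar N(v)$, and:*

1. *$\mathbb E\,\bar N\le2+2J+AJ^2$.*
2. *For each $\eta\in(0,1)$, with probability at least $1-\eta$,*

$$
\bar N\le2+2J+\frac{4AJ}{\eta}\ln\frac{6J}{\eta}.
$$

*The starting point, the inner algorithm and the accepted pairs may all depend on $v$.*

*Proof.* For $j=0,\dots,J-1$, put $T_j:=2^{j-1}\epsilon$. Let $K_j(v)$ be the least positive integer $K$ with $v\in\Omega(T_j,K)$, or $\infty$ if there is none. By Theorem 5.3,

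$$
\mathbb P(K_j>K)\le A/K\qquad(K=1,2,\dots).\tag{7}
$$

Define

$$
\bar N:=2+\sum_{j=0}^{J-1}\min\{2K_j,\,2^j\}.
$$

**(I) The bound for a fixed $v$.** Let $\bar x$ minimize $f_v$, and put $P_k:=G(\bar x,u_k)\in[0,2LD]$. Suppose that $\Delta_v(x_k)>\epsilon$ for $1\le k\le N$. By (2),

$$
P_k-P_{k+1}\ge\Delta_v(x_{k+1})-\frac\epsilon2>\frac{\Delta_v(x_{k+1})}2>\frac\epsilon2\qquad(0\le k<N).\tag{8}
$$

Thus $P_1,\dots,P_{N-1}$ decrease and lie in $(\epsilon/2,2LD]$. This interval is covered by the intervals $(T_j,2T_j]$, $0\le j<J$.

Fix $j$. The indices $k\in\{1,\dots,N-1\}$ with $P_k\in(T_j,2T_j]$ are consecutive. If there are any, call them $k_1,\dots,k_2$. For each of them,

$$
u_k\in\partial^L_{T_j/2}h(x_k)\qquad\text{and}\qquad u_k\notin\partial^L_{T_j}h(\bar x).
$$

The first relation holds because $\zeta_{k-1}\le\epsilon/4\le T_j/2$, and the second because $P_k>T_j$. By (6), $\Delta_v(x_k)>T_j/K_j$. This is also true when $K_j=\infty$.

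Summing (8) gives

$$
T_j>P_{k_1}-P_{k_2}\ge(k_2-k_1)\max\Big\{\frac{T_j}{2K_j},\frac\epsilon2\Big\}.
$$

So $k_2-k_1<\min\{2K_j,2^j\}$, and the block has at most $\min\{2K_j,2^j\}$ indices. Summing over $j$ gives $N-1\le\bar N-2$. Hence $N_\epsilon\le\bar N$.

**(II) Expectation.** By (7),

$$
\mathbb E\min\{K_j,2^j\}\le1+A\sum_{K=1}^{2^j-1}\frac1K\le1+Aj .
$$

Therefore $\mathbb E\,\bar N\le2+2J+AJ(J-1)$.

**(III) Probability.** Let $M:=\lceil2AJ/\eta\rceil$. By (7), with probability at least $1-\eta/2$, all $K_j$ are at most $M$. Let $Y:=\sum_j(\min\{K_j,M\}-1)\ge0$. Again by (7),

$$
\mathbb EY\le J\int_0^{2AJ/\eta}\min\Big\{1,\frac At\Big\}dt
=AJ\Big(1+\ln\frac{2J}\eta\Big)\le AJ\ln\frac{6J}\eta .
$$

Markov's inequality gives $Y\le(2AJ/\eta)\ln(6J/\eta)$ with probability at least $1-\eta/2$. On the intersection of the two events, $\bar N\le2+2J+2Y$. ∎

The theorem applies to every tail of a run. The choice $\zeta_k=2^{-k}$ therefore serves all accuracies, at an additive cost of $O(1+|\log\epsilon|)$ steps.

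**Corollary 6.2** (Exact methods). *Let Assumptions 1–3 hold and let $h$ be differentiable. The bounds of Theorem 6.1 hold for the following methods, and $\Delta_v(x_k)\le\epsilon$ for all $k\ge N_\epsilon$.*

1. *Exact DCA.*
2. *Exact PLDCA with constant parameter $\lambda$, with $L$ replaced by $L+D/\lambda$.*
3. *The Bregman proximal gradient method*
$$
x_{k+1}\in\operatorname*{arg\,min}_{y\in C}\ \langle\nabla\phi(x_k)-v,y\rangle+r(y)+\beta D_\kappa(y,x_k)
$$
*for $f=\phi+r+\iota_C$. Here $\beta>0$, the functions $\phi,r,\kappa$ and $\beta\kappa-\phi$ are finite and convex on $\mathbb R^n$, and $\phi,\kappa$ are differentiable. The constant $L$ bounds $\|\beta\nabla\kappa-\nabla\phi\|$ on $C$.*

*Proof.* Exact DCA is a run with $\zeta_k=0$. Taking $y=x_k$ in (2) shows that its values do not increase. PLDCA is DCA after adding $\|\cdot-x_c\|^2/(2\lambda)$ to both $g$ and $h$, for any fixed $x_c\in C$. The third method is DCA with $g_0=\beta\kappa+r$ and $h=\beta\kappa-\phi$. ∎

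When $h$ has bounded curvature, Lemma 5.1 alone gives a linear rate.

**Proposition 6.3.** *Let Assumptions 1–3 hold, let $h$ be differentiable with $\nabla h$ $\beta$-Lipschitz on $C$ for some $\beta>0$, and let $\eta\in(0,1)$. With probability at least $1-\eta$, exact DCA satisfies, from every starting point,*

$$
\Delta_v(x_{k+1})\le\frac{\beta D^2}2\Big(1+\frac{\eta\sigma}{2\sqrt n\,\beta D}\Big)^{-k}\qquad(k\ge0).
$$

*Proof.* Apply Lemma 5.1 with $H=\frac12\|\cdot-x_c\|^2$ for some $x_c\in C$, with $\Lambda=D$ and $c=\eta\sigma/(2\sqrt nD)$. Then

$$
P_k:=G(\bar x,u_k)=D_h(\bar x,x_k)\le\frac\beta2\|x_k-\bar x\|^2\le\frac\beta c\,\Delta_v(x_k).
$$

Now (2) gives $(1+c/\beta)P_{k+1}\le P_k$ and $\Delta_v(x_{k+1})\le P_k$. Finally, $P_0\le\beta D^2/2$. ∎

### 6.2 Lower Bounds

**Theorem 6.4.** *Let $n\ge2$ and $L,\sigma>0$.*

1. *There is an instance satisfying Assumptions 1–3, and for almost every $v$ a run with all $\zeta_k=0$, such that*
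$$
\mathbb E\,N_\epsilon\ge\frac{n^{3/2}L}{11\,\sigma}\ln\frac{\sigma}{40n^2\epsilon}\qquad(\epsilon>0).
$$
*Moreover, if $\epsilon\le\sigma/(50n^2)$, then $N_\epsilon\ge n^{3/2}L/\sigma$ with probability at least $1/12$.*

2. *There is such an instance with quadratic $g_0$ and $h$, and a fixed starting point, for which exact DCA satisfies, with probability at least $1/4$,*
$$
N_\epsilon\ge\frac{\sqrt n\,L}{2\sigma}\ln\frac\sigma{8n\epsilon}\qquad(\epsilon>0).
$$

*Proof.* **(1)** Let $C$ be the convex hull of the permutations of $(1,\dots,n)$. Put $g_0=h=L\operatorname{dist}(\cdot,C)$. Then $f=\iota_C$, and $\partial h(x)=N_C(x)\cap B_L$ on $C$. At a vertex $x$, the cone $N_C(x)$ consists of the vectors whose coordinates are weakly ordered as those of $x$.

Almost surely the coordinates of $v$ are distinct, and the minimizer $\bar x$ is the vector of their ranks. Let $\rho=v_i-v_j>0$ be the smallest difference between two coordinates. Let $x'$ be $\bar x$ with entries $i$ and $j$ exchanged. Then $\Delta_v(x')=\rho$.

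Let $e$ be the indicator vector of $\{j\}\cup\{l\mid v_l>v_i\}$. Both $e$ and $v+\rho e$ belong to $N_C(x')$. For $0\le k\le L/(\sqrt n\rho)$, put

$$
x_k:=x',\qquad u_k:=\big(L/\sqrt n-k\rho\big)e .
$$

Then $u_k\in\partial h(x')$ and $u_k+v-u_{k+1}=v+\rho e\in\partial f(x')$. These pairs therefore begin a run with $\zeta_k=0$, and

$$
N_\epsilon\ge\frac L{\sqrt n\,\rho}\qquad\text{whenever }\rho>\epsilon.\tag{9}
$$

We next show that

$$
\frac{n^2t}{11\sigma}\le\mathbb P(\rho\le t)\le\frac{n^2t}{3\sigma}\qquad\big(0<t\le t_0:=\sigma/n^2\big).\tag{10}
$$

Let $X$ count the pairs of coordinates of $v$ at distance at most $t$. Each pair does so with probability between $t/(2\sigma)$ and $t/(\sigma\sqrt\pi)$. This gives the upper bound in (10), and also $\mathbb EX\ge n^2t/(8\sigma)$.

Disjoint pairs are independent. A coordinate lies within $t$ of a given number with probability at most $t/\sigma\le1/n^2$. Hence

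$$
\mathbb EX^2\le(\mathbb EX)^2+\Big(1+\frac{2(n-2)}{n^2}\Big)\mathbb EX\le(\mathbb EX)^2+\frac54\mathbb EX .
$$

By Cauchy–Schwarz, $\mathbb P(X>0)\ge\mathbb EX/(\mathbb EX+5/4)$. The right side increases with $\mathbb EX$, and $n^2t/\sigma\le1$. This gives the lower bound in (10).

If $\epsilon\le t_0/50$, then $\mathbb P(\epsilon<\rho\le t_0)\ge1/11-1/150>1/12$. Together with (9), this proves the probability statement.

The expectation bound is trivial for $\epsilon\ge t_0$. For $\epsilon<t_0$,

$$
\mathbb E\big[\rho^{-1}\mathbf 1_{\{\rho>\epsilon\}}\big]
\ge\int_\epsilon^{t_0}\frac{\mathbb P(\epsilon<\rho\le t)}{t^2}\,dt
\ge\frac{n^2}\sigma\Big(\frac1{11}\ln\frac{t_0}\epsilon-\frac13\Big).
$$

Combine this with (9) and $e^{11/3}<40$.

**(2)** Let $C=[-1,1]^n$, $\mu=\sigma/n$ and $\beta=L/\sqrt n$. Take $h=\frac\beta2\|\cdot\|^2$, $f=\frac\mu2\|\cdot\|^2+\iota_C$ and $x_0=(1,\dots,1)$.

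Each event $|v_i|\le\mu/2$ has probability at least $0.35/n$. So one of them occurs with probability at least $1-e^{-0.35}>1/4$. For such an $i$, we have $\bar x_i=v_i/\mu\in[-\frac12,\frac12]$, and DCA gives

$$
x_{k,i}-\bar x_i=(1+\mu/\beta)^{-k}(1-\bar x_i).
$$

Thus $\Delta_v(x_k)\ge\frac\mu8e^{-2k\mu/\beta}$, which proves the claim. ∎

In the second instance $\beta D=2L$, so the rate of Proposition 6.3 has the right order.

**Remark 6.5** (Sharpness of Theorem 5.3). In the first instance, $u_0\in\partial h(x')$ and $G(\bar x,u_0)=L/\sqrt n$. Take $\epsilon=L/(2\sqrt n)$. Then (6) fails whenever $\rho\le\epsilon/K$. By (10), for $K\ge n^{3/2}L/(2\sigma)$ this has probability at least $n^{3/2}L/(22\sigma K)$.

## 5′. *(no further results are needed for the bounds above)*

## 7. Feasible Implementations

Test (1) involves approximate subdifferentials, which are rarely available in full. We give two sufficient conditions that can be checked. Assumptions 1–3 are in force.

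### 7.1 Differentiable $h$

**Proposition 7.1.** *Let $h$ be differentiable and let $\bar z$ solve (SP). Let $z\in C$ have objective error at most $\delta$ in (SP). If*

$$
\delta+D\|\nabla h(z)-\nabla h(\bar z)\|\le\zeta_k,
$$

*then $(z,\nabla h(z))$ satisfies (1).*

*Proof.* Put $\bar s:=u_k+v-\nabla h(\bar z)\in\partial f(\bar z)$. The quantity $f(z)-f(\bar z)-\langle\bar s,z-\bar z\rangle$ equals the objective error minus $D_h(z,\bar z)$. Hence $\bar s\in\partial_\delta f(z)$. Since $C$ has diameter $D$, replacing $\nabla h(\bar z)$ by $\nabla h(z)$ increases the tolerance by at most $D\|\nabla h(z)-\nabla h(\bar z)\|$. ∎

For PLDCA the subproblem is $1/\lambda$-strongly convex, so $\|z-\bar z\|\le\sqrt{2\lambda\delta}$. A duality gap and a modulus of continuity of the gradient then suffice to check the condition. The modulus affects the accuracy required in the inner loop, but not the bound on the number of subproblems.

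### 7.2 Arbitrary $h$

Let $y_0,\dots,y_i\in C$ be points at which $h$ is differentiable, and let $\xi_j\in\partial g_0(y_j)$. Put $b_j:=\xi_j-u_k-v$. For weights $\alpha$ in the unit simplex, define

$$
R(\alpha):=\max_{x\in C}\sum_j\alpha_j\langle b_j,y_j-x\rangle .
$$

Evaluating $R$ takes one linear optimization over $C$. The weights that certify the subproblem also provide the next slope.

**Proposition 7.2.** *If $R(\alpha)\le\zeta_k$, then $z:=\sum_j\alpha_jy_j$ and $w:=\sum_j\alpha_j\nabla h(y_j)$ satisfy (1).*

*Proof.* Put $w_j:=\nabla h(y_j)$. By Lemma 2.3(3), $s_j:=\xi_j-w_j\in\partial f(y_j)$. Let

$$
s:=\sum_j\alpha_js_j,\qquad e_f:=\sum_j\alpha_j\langle s_j,y_j-z\rangle,\qquad e_h:=\sum_j\alpha_j\langle w_j,y_j-z\rangle .
$$

Averaging the subgradient inequalities and using convexity gives $e_f,e_h\ge0$, $s\in\partial_{e_f}f(z)$ and $w\in\partial_{e_h}h(z)$. Also $w\in B_L$.

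The hypothesis says that

$$
e_f+e_h+\langle s+w-u_k-v,\,z-x\rangle\le\zeta_k\qquad(x\in C).
$$

Taking $x=z$ gives $e_h\le\zeta_k$, which yields the first condition in (1). For every $x\in C$,

$$
f(x)\ge f(z)+\langle s,x-z\rangle-e_f\ge f(z)+\langle u_k+v-w,x-z\rangle-\zeta_k ,
$$

which is the second. ∎

Suppose now that $C$ has nonempty interior, and fix $r\in(0,1]$. Step 1 can be carried out as follows.

> **Algorithm 2** (Sampled inner loop). For $i=0,1,\dots$:
>
> **Step 1.** Obtain $z_i$ from the inner algorithm. Draw $a_i$ uniformly from $C$, independently of everything else, and put $y_i:=(1-r)z_i+ra_i$.
>
> **Step 2.** Compute weights $\alpha$ on $y_0,\dots,y_i$ that minimize $R$ to within $\zeta_k/2$.
>
> **Step 3.** If $R(\alpha)\le\zeta_k$, return the pair $(z,w)$ of Proposition 7.2.

Step 2 minimizes a Lipschitz convex function over a simplex to a prescribed accuracy, so finitely many subgradient steps suffice.

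**Theorem 7.3.** *Suppose that Assumption 4 holds, $C$ has nonempty interior and $\zeta_k>0$. Then Algorithm 2 terminates almost surely and returns a pair satisfying (1).*

*Proof.* Each $y_i$ has a density, so almost surely $h$ is differentiable at all of them. Let $z_i\to\bar z$, and let $M>0$ bound all possible $\|b_i\|$. Since $\bar z$ solves (SP), $\langle b_i,y_i-\bar z\rangle\ge0$. For $x\in C$, the identity

$$
r(y_i-x)=-(1-r)(y_i-\bar z)+(1-r)(z_i-\bar z)+r(a_i-x)
$$

therefore gives

$$
\langle b_i,y_i-x\rangle\le M\Big(\frac{\|z_i-\bar z\|}r+\|a_i-x\|\Big).
$$

Almost surely, every tail of $(a_i)$ is dense in $C$. By compactness, there is then an index $I$ such that

$$
\max_{x\in C}\ \min_{i\le I}\ \langle b_i,y_i-x\rangle\le\zeta_k/2 .
$$

By the minimax theorem, the left side equals the minimum of $R$ over weights on $y_0,\dots,y_I$. The loop thus stops by iteration $I$, and Proposition 7.2 applies. ∎

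Theorem 6.1 covers both implementations. We claim no bound on the number of samples used by Algorithm 2.

## 8. Conclusion

For a convex objective on a compact convex set, a Gaussian linear perturbation reduces the number of DC subproblems from order $1/\epsilon$ to $1+n^{3/2}L/\sigma$ times a polylogarithmic factor. This holds for every decomposition into finite convex components, with an inner loop that terminates for any convergent solver. Both properties come from the continuity of the $\epsilon$-subdifferential.

The complexity bounds count outer iterations, concern the perturbed problem, and require convexity of $f$. Two gaps remain. The upper and lower bounds in expectation differ by a factor $\log(1/\epsilon)$. Also, the $n^{3/2}$ lower bound uses a nonsmooth $h$, with a starting point and admissible slopes chosen adversarially. For exact DCA with differentiable $h$, our results only place the exponent of $n$ between $1/2$ and $3/2$.
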